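# Time Reversal and Uniform Martingale Laws of Large Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Over all adapted processes, the uniform martingale law of large numbers fails already for half-lines. We show that time reversibility restores it for geometric classes. For every bounded class definable in an o-minimal structure, such as half-spaces or a clipped neural network of fixed architecture, the law holds at a polynomial rate, uniformly over all stationary reversible Markov chains. No mixing or density assumption is needed. Convergence in mean persists for every process whose relative entropy from such a chain is $o(n)$. The law is false for a class of VC dimension two, so reversible chains lead to a notion of uniform convergence strictly between the i.i.d. and sequential ones. For multivariate distribution functions of an observable of the transitions of such a chain, the worst-case rate is $n^{-1/3}$, up to logarithms, in every fixed dimension.

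## 1 Introduction

Let $S_0,S_1,\ldots$ be random elements of a standard Borel space $\mathcal S$, and let $\mathcal A_t=\sigma(S_0,\ldots,S_t)$. An *observable* is a Borel map $z:\mathcal S^2\to\mathbb R^p$, which produces the data $Z_t=z(S_{t-1},S_t)$. It is a *state observable* if $Z_t$ depends on $S_t$ alone. For a class $\mathcal F$ of functions $\mathbb R^p\to[-1,1]$, consider

$$\mathbb M_n(f)=\frac1n\sum_{t=1}^n\Big(\mathbb E[f(Z_t)\mid\mathcal A_{t-1}]-f(Z_t)\Big),\qquad f\in\mathcal F .$$

Rakhlin, Sridharan and Tewari [19] proved that $\sup_f|\mathbb M_n(f)|$ tends to zero uniformly over all processes exactly when the sequential fat-shattering dimension of $\mathcal F$ is finite at every scale. This excludes half-lines, and with them boxes and half-spaces. The process that defeats half-lines is a binary search, which looks very different when run backwards. We ask whether this asymmetry is necessary.

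A Markov chain with kernel $P$ and initial law $\pi$ is *stationary reversible* if the measure $\pi(ds)P(s,ds')$ is symmetric. Such a chain may be reducible or mix arbitrarily slowly, and its data need not be Markov.

**Definition 1.** A class $\mathcal F$ satisfies *Reversible Uniform Convergence* if

$$\forall\delta>0,\qquad \lim_{n'\to\infty}\ \sup\ \mathbb P\Big(\sup_{n\ge n'}\sup_{f\in\mathcal F}|\mathbb M_n(f)|>\delta\Big)=0,$$

where the first supremum is over all stationary reversible chains and all observables.

Sequential uniform convergence implies this property. Since i.i.d. sequences are reversible, this property in turn implies the uniform Glivenko–Cantelli property. We show that both implications are strict. To treat general processes, we measure their distance from reversible chains.

**Definition 2.** The *irreversibility* of a process at horizon $n$ is

$$\mathfrak I_n=\inf_{\mathbb P}\ \mathrm{KL}\big(\mathrm{Law}(S_0,\ldots,S_n)\,\|\,\mathbb P\big),$$

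where $\mathbb P$ ranges over the laws of stationary reversible chains on $\mathcal S$, run for $n$ steps.

Conditional expectations are computed from regular conditional laws. All measures are completed, so the suprema below are measurable.

## 2 Summary of the Results

Fix an o-minimal expansion of the real field [9]. We call $\mathcal F$ *definable* if $\mathcal F=\{f(w,\cdot):w\in\mathbb R^d\}$ for a definable function $f:\mathbb R^d\times\mathbb R^p\to[-1,1]$. Semialgebraic families are examples. By Wilkie's theorem [20], so are clipped networks of fixed architecture with ReLU or sigmoid activations.

**Theorem 1.** *Let $\mathcal F$ be definable. There are $c,C>0$, depending only on $\mathcal F$, such that for every process, every observable and every $n$,*

$$\mathbb E\sup_{f\in\mathcal F}|\mathbb M_n(f)|\le C\Big(\frac{1+\mathfrak I_n}{n}\Big)^{c}.$$

*For every stationary reversible chain and every $\delta>0$,*

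$$\mathbb P\Big(\sup_{f\in\mathcal F}|\mathbb M_n(f)|>\delta\Big)\le\exp\big(1-n(\delta/C)^{1/c}\big).$$

*In particular, $\mathcal F$ satisfies Reversible Uniform Convergence.*

A reversible kernel started from $\mu$ has $\mathfrak I_n\le\mathrm{KL}(\mu\|\pi)$. A stationary Markov chain has $\mathfrak I_n\le n\sigma/2$, where $\sigma=\mathrm{KL}(\mathrm{Law}(S_0,S_1)\|\mathrm{Law}(S_1,S_0))$ is its entropy production. To see this, compare it with the chain whose law of $(S_0,S_1)$ is the average of these two laws.

Finite VC dimension cannot replace definability.

**Theorem 2.** *There is a class of $\{0,1\}$-valued functions on $\mathbb N$, of VC dimension two, such that for every $n\ge2$ some stationary reversible chain and state observable satisfy*

$$\mathbb P\Big(\sup_f|\mathbb M_n(f)|\ge1-2/n^2\Big)\ge1-1/n .$$

For distribution functions we determine the rate up to logarithms. Let $\mathcal O_p$ be the class of indicators of the orthants $\{x\in\mathbb R^p:x_1\le u_1,\ldots,x_p\le u_p\}$.

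**Theorem 3.** *There are absolute constants $c,C>0$ such that for all $p\ge1$ and $n\ge3$,*

$$c\,n^{-1/3}\ \le\ \sup\ \mathbb E\sup_{f\in\mathcal O_p}|\mathbb M_n(f)|\ \le\ Cp\Big(\frac{\log^4n}{n}\Big)^{1/3},$$

*where the first supremum is over all stationary reversible chains and all observables.*

For half-lines and state observables the square-root rate returns, and irreversibility plays the part of a dimension.

**Theorem 4.** *Let $n\ge3$ and $\log n\le\kappa\le n$. The supremum of $\mathbb E\sup_{f\in\mathcal O_1}|\mathbb M_n(f)|$, over all processes with $\mathfrak I_n\le\kappa$ and all real state observables, is within absolute constant factors of $\sqrt{\kappa/n}$.*

We do not determine the best exponent in Theorem 1 for a general definable class. We also do not give a combinatorial characterization of Definition 1.

Section 3 discusses earlier work. Sections 4 and 5 treat distribution functions. Section 6 develops the main tool for definable classes, Section 7 proves Theorem 1, and Section 8 gives an application. The remaining proofs are in the appendix.

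## 3 Related Literature

The bounds of [19] were sharpened by Alon et al. [3] and by Block, Dagan and Rakhlin [7]. These results require finite sequential dimensions, so they do not apply to half-lines. Smoothed and constrained adversaries [18, 13, 6] avoid this obstacle by restricting the conditional laws of the data. Reversibility places no restriction on any single conditional law.

Classical uniform laws for dependent data use mixing rates or a spectral gap [21, 11]. For a fixed stationary ergodic chain and a separable VC class, convergence without a rate follows from the bracketing theorem of Adams and Nobel [1]. Our question concerns uniformity over chains, and accordingly the chain in Theorem 2 changes with $n$.

The closest model is that of Aldous and Vazirani [2], who studied prediction from a random walk on a graph. Their target is fixed before the walk starts. For a fixed function, convergence of $\mathbb M_n(f)$ is immediate. The difficulty here is that the maximizing function depends on the whole trajectory.

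Several ingredients are borrowed.

- Forward and backward martingales for reversible processes go back to Lyons and Zheng [16]; see also [17].
- The identity in Lemma 6 is Lehmann's [14].
- Chaining with brackets for martingales is developed in [12].
- Tree-indexed chains are studied in [5].
- Lemma 12 uses the standard method of tilted operators; see [15].
- The cube-root lower bound draws on symmetric random walks on homeomorphisms of the line [8], and on the use of Ramsey's theorem for thresholds in [4].

## 4 Anchoring and the Quantile Process

A threshold can be rounded to a value determined by a single state of the trajectory, which we call its *anchor*. Seen from that state, a reversible chain consists of two ordinary chains running outwards. This gives a maximal inequality.

Write $Ph(s)=\int h(s,s')P(s,ds')$ for a function of two states, and $Pg(s)=\int g(s')P(s,ds')$ for a function of one. Sums over $t<n$ start at $t=0$. In Sections 4 and 5, and in their proofs, $C$ denotes an absolute constant.

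**Lemma 5.** *Let $(S_t)$ be stationary reversible. For $u$ in a compact interval, let $g_u:\mathcal S\to[0,1]$ be Borel, and continuous and nondecreasing in $u$. Let $H:[0,1]^2\to[0,1]$ be symmetric and $2$-Lipschitz in each argument. Put $h_u(s,s')=H(g_u(s),g_u(s'))$ and $v_u=P(h_u^2)-(Ph_u)^2$. For $0<\lambda\le1$, the variable*

$$Y_\lambda=\sup_u\Big\{\Big|\sum_{t<n}\big(h_u(S_t,S_{t+1})-Ph_u(S_t)\big)\Big|-\lambda\sum_{t<n}v_u(S_t)\Big\}$$

*satisfies $\mathbb Ee^{\lambda Y_\lambda}\le Cn^2$.*

With two parameters anchored at different times, neither direction gives a martingale between the anchors. This is the obstacle behind Theorem 2, where each function is determined by two states. To get past it, we show that the conditional law of a real parameter barely changes when the chain takes a step.

Let $\chi(u;u_1,u_2)$ be the probability that $u$ is the largest of the three numbers when ties are broken uniformly at random. For a law $\nu$ on $\mathbb R$, put $\chi_\nu(u)=\iint\chi(u;u_1,u_2)\,\nu(du_1)\nu(du_2)$, so that $\int\chi_\nu\,d\nu=1/3$. Let $\|\nu-\nu'\|$ be the Kolmogorov distance.

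**Lemma 6.** *For continuous distribution functions $F$ and $G$,*

$$\int(F-G)^2dF=\int G^2dF+\int F^2dG-\frac23 .$$

*For arbitrary laws $\nu$ and $\nu'$ on $\mathbb R$,*

$$\frac13\|\nu-\nu'\|^3\le\int\chi_{\nu'}\,d\nu+\int\chi_\nu\,d\nu'-\frac23 .$$

Applying Lemma 5 to the conditional distribution functions themselves gives the main estimate of this section.

**Theorem 7.** *Let $(S_t)$ be stationary reversible and $n\ge2$. Let $\theta$ be a bounded random variable depending arbitrarily on the trajectory, and let $\tau$ be an independent uniform element of $\{0,\ldots,n-1\}$. Suppose that the distribution function $F_s$ of $\theta$ given $S_\tau=s$ is continuous for every $s$. Then the quantile process $U_t=F_{S_t}(\theta)$ satisfies*

$$\mathbb E\max_{0\le t_0<\cdots<t_r<n}\ \sum_{i=1}^r(U_{t_i}-U_{t_{i-1}})^2\le C\log^3n .$$

## 5 Chaining and the Cube-Root Rate

By Theorem 7, about $\delta^{-2}$ bits describe the quantile process of a maximizing threshold to accuracy $\delta$. Such a description decides all but a fraction $O(\delta)$ of the comparisons with the data. Chaining down to accuracy $\delta$ therefore costs $\delta+(n\delta)^{-1/2}$, up to logarithms. Taking $\delta\approx n^{-1/3}$ gives the upper bound of Theorem 3.

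For the lower bound, we perturb the line by local homeomorphisms at about $K$ sites. A marked point is disturbed about once every $K$ steps, and it stays among the sites for about $K^3$ steps. The following lemma lets us realize this motion by a finite stationary reversible chain.

**Lemma 8.** *For every finite $\Omega\subset\mathbb R$, every $k$ and every $\varepsilon>0$, there are $N$ and a random strictly increasing map $G:\Omega\to\{1,\ldots,N\}$ with the following property. The laws of the sets $G(A)$, over all $k$-subsets $A$ of $\Omega$, are pairwise within $\varepsilon$ in total variation.*

## 6 Patterns on Trees

For a general definable class we fix the coordinates of the parameter one at a time. Fixing a coordinate destroys reversibility, so we need a weaker property that survives.

A *labelled chain* is a triple $(\mu,P,z)$ consisting of an initial law, a kernel and an observable. It need not be stationary or reversible. Let $T$ be a finite tree with at least one edge, and let $o$ be a vertex. Under $\mathbb P_o$, the state $S_o$ has law $\mu$. Moving away from $o$, each further state is drawn independently from $P$ at the state of its parent. A directed edge $e=(a,b)$, in either orientation, carries the label $X_e=z(S_a,S_b)$. For a stationary reversible chain, $\mathbb P_o$ does not depend on $o$.

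**Definition 3.** A *dictionary with $d$ parameters* is a finite set $\Delta$ of definable subsets of $\mathbb R^d\times(\mathbb R^p)^k$. The *$\Delta$-pattern* of $w\in\mathbb R^d$ on $T$ is the array of indicators $\mathbf 1\{(w,X_{e_1},\ldots,X_{e_k})\in D\}$, indexed by $D\in\Delta$ and by $k$-tuples of directed edges.

**Definition 4.** Let $\Delta$ have no parameters. A labelled chain is *$(\Delta,N)$-reversible* if, on every tree with at most $N$ vertices, the laws of the $\Delta$-pattern under any two roots are within $1/N$ in total variation.

An *extension* of a labelled chain is given by a Markov kernel $\nu$ from $\mathcal S$ to $\mathbb R^d$. We draw $W\sim\nu_{S_o}$, independently of the other states given $S_o$, and keep $W$ fixed. This is again a labelled chain, with states $(w,s)$ and labels $(w,x)$. For $\Delta$ with $d$ parameters, the extension is called $(\Delta,N)$-reversible if the $\Delta$-pattern of $W$ satisfies the bound in Definition 4.

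We use three standard facts about definable sets [9]. They are Borel. They are closed under Boolean operations and quantifiers. In a definable family of subsets of $\mathbb R$, the number of boundary points is uniformly bounded.

**Lemma 9.** *For every dictionary $\Delta$ there is a finite set of definable maps $g$ such that, on every labelled tree, every $\Delta$-pattern is attained at a test point $g(X_{e_1},\ldots,X_{e_l})$.*

Let $\Delta^\exists$ be the dictionary without parameters formed by the relations $(g(y),x)\in D$. Its pattern determines the $\Delta$-pattern of every test point. It therefore determines the maximum over $w$ of any function of the $\Delta$-pattern, and also the index of the first test point attaining that maximum.

The next lemma is a version of anchoring that needs only Definition 4.

**Lemma 10.** *Let $\Delta$ have one parameter. There are a dictionary $\Delta^*$ without parameters and a constant $K$ such that the following holds for every $N\ge2$ and every $(\Delta^*,N^K)$-reversible chain.*

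*Let $\Gamma$ be a tree with at most $N$ vertices and with an automorphism exchanging two distinct vertices, called its ends. Let $\psi(u;\Gamma)\in[0,1]$ be a function of the $\Delta$-pattern that is invariant under this automorphism. Let $T$ be a tree with at most $N^2$ vertices containing copies $\Gamma_j,\Gamma_j'$ of $\Gamma$, for $1\le j\le q\le N$. Suppose that $\Gamma_j$ has ends $v_{j-1},v_j$, that $\Gamma'_j$ is attached at $v_{j-1}$ by one end, and that the copies are otherwise disjoint. Then, for every root $o$,*

$$\mathbb E_o\sup_u\Big|\sum_{j=1}^q\big(\psi(u;\Gamma_j)-\psi(u;\Gamma'_j)\big)\Big|\le K\sqrt{q\log N}.$$

Let $\Psi$ be a function of the $\Delta$-pattern on a path with $M$ edges. We call it *symmetric* if it is invariant under reflection of the path, and we write

$$A_n\Psi(w)=\frac1n\sum_{t<n}\Psi(w;[t,t+M]).$$

The central result says that, for such averages, a parameter chosen with knowledge of the whole trajectory does little better than one drawn from the initial state.

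**Theorem 11.** *Let $\Delta$ have $d\ge1$ parameters. There are a dictionary $\Delta^*$ without parameters and constants $K\ge1$, $a\in(0,1/4)$ and $n_0$ with the following property. Let $n\ge n_0$ and $1\le M\le n^a$, and let $\Psi$ be symmetric with values in $[0,1]$. Then every $(\Delta^*,n^K)$-reversible chain has a $(\Delta,n^a)$-reversible extension such that*

$$\mathbb E_0\sup_wA_n\Psi(w)\le\mathbb E_0\Psi(W;[0,M])+n^{-a}.$$

## 7 Reversible Uniform Convergence

For a kernel $P$, put

$$\mathbb D_n=\sup_{f\in\mathcal F}\frac1n\Big|\sum_{t=1}^n\big(P(f\circ z)(S_{t-1})-f(Z_t)\big)\Big| .$$

Let $\mathbb P$ be the law of a stationary reversible chain with this kernel, and let $\mathbb Q$ be a law with $\mathrm{KL}(\mathbb Q\|\mathbb P)\le\kappa$ up to time $n$. The chain rule, Pinsker's inequality and Jensen's inequality give

$$\mathbb E_{\mathbb Q}\sup_f|\mathbb M_n(f)|\le\mathbb E_{\mathbb Q}\mathbb D_n+\sqrt{2\kappa/n},\tag{1}$$

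where $\mathbb M_n$ is centered under $\mathbb Q$. We also use the entropy inequality

$$\mathbb E_{\mathbb Q}X\le\kappa+\log\mathbb E_{\mathbb P}e^X.\tag{2}$$

Let $\delta_m$ be the supremum of $\mathbb E\mathbb D_m$ over all stationary reversible chains and all observables.

**Lemma 12.** *For $\mathbb P$ and $\mathbb Q$ as above and every odd $m\le n$,*

$$\mathbb E_{\mathbb Q}\mathbb D_n\le4\delta_m+\frac{64}{m}+\frac{8(1+\kappa)m^4}{n}.$$

**Proof of Theorem 1.** We first bound $\delta_n$. Since $f=-1+\int_{-1}^1\mathbf 1\{f>y\}\,dy$, we may assume, at the cost of a factor two and one more parameter, that $f(w,\cdot)$ is $\{0,1\}$-valued.

Given the trajectory, draw $S_t^\circ\sim P(S_t,\cdot)$ independently for each $t$. The chain $(S_t,S_t^\circ)$ is stationary reversible. Give its transition from $(s,s^\circ)$ to $(r,r^\circ)$ the label $(z(s,r),z(s,s^\circ))$, and put

$$D_t(w)=f\big(w,z(S_{t-1},S_t)\big)-f\big(w,z(S_{t-1},S^\circ_{t-1})\big),\qquad \Psi(w;[0,M])=\frac1M\Big|\sum_{t=1}^MD_t(w)\Big| .$$

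Then $\Psi$ is a function of the pattern of a fixed dictionary $\Delta$. By Jensen's inequality and averaging over windows,

$$\mathbb E\mathbb D_n\le\mathbb E\sup_w\frac1n\Big|\sum_{t=1}^nD_t(w)\Big|\le\mathbb E\sup_wA_n\Psi(w)+\frac Mn .$$

Apply Theorem 11 to the average of $\Psi$ and its reflection, with $M=\lfloor n^a\rfloor-1$. In the resulting extension, these two functions have means within $n^{-a}$ of each other, by moving the root from $0$ to $M$. Hence

$$\mathbb E\sup_wA_n\Psi(w)\le2\,\mathbb E_0\Psi(W;[0,M])+3n^{-a}.$$

The parameter $W$ is drawn from $(S_0,S_0^\circ)$. For $t\ge2$, the states $S_t$ and $S^\circ_{t-1}$ are therefore i.i.d. given $W,S_0,\ldots,S_{t-1},S_0^\circ,\ldots,S_{t-2}^\circ$. Thus $(D_t(W))_{t\ge2}$ is a martingale difference sequence, and $\mathbb E_0\Psi(W;[0,M])\le2/\sqrt M$. It follows that $\delta_n\le Cn^{-a/2}$.

Now apply Lemma 12, with $m$ the largest odd integer not exceeding $(n/(1+\kappa))^{1/5}$. This gives

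$$\mathbb E_{\mathbb Q}\mathbb D_n\le C\Big(\frac{1+\kappa}n\Big)^c,\qquad c=a/10,\tag{3}$$

the case $1+\kappa>n$ being trivial. Together with (1), this proves the first claim.

For the second claim, take $\mathbb Q=\mathbb P(\,\cdot\mid\mathbb D_n>\delta)$ in (3), so that $\kappa=-\log\mathbb P(\mathbb D_n>\delta)$, and solve for $\kappa$. Summing the tail bound over $n\ge n'$ gives the property in Definition 1. □

## 8 Application: Almost Invariance Without Mixing

A slowly mixing sampler may stay far from its target throughout a run. Its empirical measure is nevertheless almost invariant, simultaneously over any definable class of tests.

**Corollary 13.** *Let $P$ be a kernel on $\mathbb R^p$ that is reversible for $\pi$, such as a Metropolis–Hastings or random-scan Gibbs kernel. Start the chain from $\mu$, and let $L_n$ be the empirical measure of $S_0,\ldots,S_{n-1}$. For definable $\mathcal F$, with the constants of Theorem 1,*

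$$\mathbb E\sup_{f\in\mathcal F}|L_n(Pf)-L_n(f)|\le C\Big(\frac{1+\mathrm{KL}(\mu\|\pi)}{n}\Big)^c+\frac2n .$$

Indeed, with $Z_t=S_t$, the difference $L_n(Pf)-L_n(f)$ is within $2/n$ of $\mathbb M_n(f)$.

## A Proofs

**Proof of Theorem 2.** For each $n\ge2$, take a finite $n^2$-regular graph $G_n$ of girth greater than $2n$ [10]. Identify the disjoint union of the vertex sets with $\mathbb N$. Let $\mathcal F$ consist of the indicators of the vertex sets of paths with at most $n$ edges in $G_n$, over all $n$.

A shattered triple would lie on such a path, say in the order $a,b,c$. By the girth condition, every member of $\mathcal F$ containing $a$ and $c$ also contains $b$. So no triple is shattered, while two adjacent vertices are.

With probability at least $1-1/n$, the stationary simple random walk on $G_n$ does not backtrack in $n$ steps. Its trace is then an induced path. The indicator $f$ of this path satisfies $f(S_t)=1$ and $Pf(S_{t-1})\le2/n^2$ for all $1\le t\le n$. □

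**Proof of Lemma 5.** For $0\le i\le2n$, let $a_i(s)$ be the least $u$ with $g_u(s)+Pg_u(s)\ge i/n$. If there is no such $u$, take the left endpoint of the interval.

Given $u$, let $u'$ be the largest of the numbers $a_i(S_j)$, $0\le j\le n$, that does not exceed $u$. At each $S_j$, the function $g+Pg$ changes by at most $1/n$ between $u'$ and $u$. Hence every term in the definition of $Y_\lambda$ changes by $O(1/n)$. Up to an additive constant, we may restrict the supremum to these at most $6n^2$ values.

Fix $i$ and $j$, condition on $S_j$, and take $u=a_i(S_j)$. Write $h=h_u$. Since $h$ is symmetric, the sum inside the absolute value equals

$$\sum_{t=j}^{n-1}\big(h(S_t,S_{t+1})-Ph(S_t)\big)+\sum_{t=1}^{j}\big(h(S_t,S_{t-1})-Ph(S_t)\big)+Ph(S_j)-Ph(S_0).$$

By reversibility, the two sums are conditionally independent martingales when read outwards from $j$. Their increments are bounded by one, and their predictable variations add up to at most $1+\sum_{t<n}v_u(S_t)$.

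A centered variable with $|\lambda\xi|\le1$ satisfies

$$\mathbb Ee^{\lambda\xi}\le\exp(\lambda^2\mathbb E\xi^2).\tag{4}$$

The required exponential moment is therefore bounded by a constant for each $(i,j)$ and each sign. Summing over them finishes the proof. □

**Proof of Lemma 6.** The identity follows from $\int F^2dF=1/3$ and $2\int FG\,dF=1-\int F^2dG$. In particular, $\int(F-G)^2dF$ is symmetric in $F$ and $G$.

Suppose that $F(x)-G(x)=\delta>0$. For $y\le x$ we have $F(y)-G(y)\ge F(y)-G(x)$, so $\int(F-G)^2dF\ge\int_0^\delta t^2dt=\delta^3/3$. By symmetry, the integral is at least $\sup|F-G|^3/3$.

For general laws, let $\rho=(\nu+\nu')/2$. Replace each draw $u$ by $\rho((-\infty,u))+\xi\rho(\{u\})$, with an independent uniform $\xi$. The images of $\nu$ and $\nu'$ have continuous distribution functions $F$ and $G$, because their average is uniform. Almost surely the map preserves order and breaks ties uniformly. Thus $\int\chi_{\nu'}d\nu=\int G^2dF$ and $\int\chi_\nu d\nu'=\int F^2dG$, while $\|\nu-\nu'\|\le\sup|F-G|$. □

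**Proof of Theorem 7.** By the definition of $F_s$, every bounded measurable $\phi$ satisfies

$$\mathbb E\sum_{t<n}\phi(\theta,S_t)=n\,\mathbb E\int\phi(u,S_0)\,dF_{S_0}(u).\tag{5}$$

Fix $1\le k<n$, and put

$$G_k(u,s)=\int\big(F_{s'}(u)-F_s(u)\big)^2P^k(s,ds'),\qquad\gamma_k=\mathbb E\int(F_{S_k}-F_{S_0})^2dF_{S_0}.$$

By (5), $\mathbb E\sum_{t<n}G_k(\theta,S_t)=n\gamma_k$. The pair $(S_0,S_k)$ is exchangeable, so Lemma 6 gives

$$\mathbb E\int(F_{S_k}^2-F_{S_0}^2)\,dF_{S_0}=\gamma_k/2.\tag{6}$$

We apply Lemma 5 twice, with $g_u(s)=F_s(u)$, to the chain with kernel $P^k$ along each of the $k$ residue classes. Each time we evaluate at $u=\theta$ and use $\mathbb EY_\lambda\le\lambda^{-1}\log(Cn^2)$.

First take $H(a,b)=(a^2+b^2)/2$, for which $v_u\le G_k(u,\cdot)$. The total over the residue classes is

$$\frac12\sum_{t<n}\big(U_{t+k}^2-P^k(g_\theta^2)(S_t)\big).$$

By telescoping, (5) and (6), its mean is at most $k/2-n\gamma_k/4$. With $\lambda=1/8$ we get $n\gamma_k/4-k/2\le n\gamma_k/8+Ck\log n$. Hence $n\gamma_k\le Ck\log n$.

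Next take $H(a,b)=(a-b)^2$ and $\lambda=1$. Here $v_u\le P^kh_u=G_k(u,\cdot)$, so

$$\mathbb E\sum_{t<n}(U_{t+k}-U_t)^2\le2n\gamma_k+Ck\log n\le C'k\log n.\tag{7}$$

We finish with the Rademacher–Menshov argument. Let $L=\lceil\log_2n\rceil$, and fix an integer $r$. Every integer interval in $[0,n-1]$ splits into at most $2(L+1)$ intervals $[t,t+k]$, with $k$ a power of two and $t\equiv r\pmod k$. Nonoverlapping intervals use different pieces. Apply the Cauchy–Schwarz inequality to each splitting, and average over $0\le r<2^L$. The maximum in the theorem is then at most

$$2(L+1)\sum_{k=2^l<n}\frac1k\sum_{t<n}(U_{t+k}-U_t)^2 .$$

Now use (7). □

**Proof of Theorem 3, upper bound.** Let $\delta_*=(\log^4n/n)^{1/3}$, which we may assume is at most one.

*Reduction to quantiles.* By right-continuity and monotone convergence, it suffices to treat thresholds in a finite grid. After an order-preserving relabelling, the thresholds and the coordinates $z_j$ are integers. Add an independent uniform variable on $(0,1)$ to each coordinate of a maximizing threshold, and call the result $\theta$. This does not change the maximizing function $f_\theta$ on the data, and it makes the conditional laws of $\theta_j$ continuous.

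Let $F^j_s$ and $U_t^j$ be the objects of Theorem 7 for $\theta_j$, and put $Q^j(s,s')=F_s^j(z_j(s,s'))$. For an array $v=(v_t^j)$, define

$$f^v_t=\prod_j\mathbf 1\{Q^j\le v_t^j\},\qquad b_t^{v,\delta}=\mathbf 1\{|Q^j-v_t^j|\le\delta\text{ for some }j\}.$$

At $s=S_t$, a strict inequality between $Q^j$ and $U^j_t$ implies the same inequality between $z_j$ and $\theta_j$. So if $\|v-U\|_\infty\le\delta$, then at $s=S_t$ and for every $s'$,

$$|f_\theta\circ z-f_t^v|\le b_t^{v,\delta}\le b_t^{U,2\delta}.\tag{8}$$

Given $S_\tau$, each $U^j_\tau$ is uniform on $[0,1]$. Therefore

$$\mathbb E\sum_{t<n}Pb_t^{U,2\delta}(S_t)\le4p\delta n.\tag{9}$$

*Approximating arrays.* For $\delta\in[\delta_*,1]$, approximate each $U^j$ by a step function. Start a new constant run whenever $U^j$ has moved by more than $\delta/2$ since the current run began, and round its initial value to a multiple of $1/n$. This produces an array $v(\delta)$ within $\delta$ of $U$. By Theorem 7, its total number of runs $R$ has mean at most $Cp\delta^{-2}\log^3n$.

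There are at most $(n(n+1))^R$ arrays with $R$ runs. Hence $\ell(v)=R\log(2n(n+1))$ satisfies $\sum_ve^{-\ell(v)}\le1$, and

$$\mathbb E\,\ell(v(\delta))\le Cpn\delta_*^3\delta^{-2}.\tag{10}$$

Consider deterministic functions $h_t^v$ with values in $[-1,1]$. For any random $v$ and $0<\lambda\le1/2$, summing the exponential moments from (4) with weights $e^{-\ell(v)}$ gives

$$\mathbb E\Big|\sum_{t<n}\big(h_t^v(S_t,S_{t+1})-Ph_t^v(S_t)\big)\Big|\le\lambda\,\mathbb E\sum_{t<n}P|h_t^v|(S_t)+\frac{\mathbb E\,\ell(v)+\log2}{\lambda}.\tag{11}$$

The same holds for functions indexed by pairs of arrays, with the two lengths added.

*Chaining.* Let $\delta$ run through $1,1/2,\ldots,\bar\delta$, where $\bar\delta\in[\delta_*,2\delta_*)$. Write $f_\theta\circ z$ as the sum of $f^{v(1)}$, the differences $f^{v(\delta)}-f^{v(2\delta)}$ for $\delta<1$, and a remainder.

Apply (11) with $\lambda=\frac12(\delta_*/\delta)^{3/2}$. By (8)–(10), the term at scale $\delta$ contributes at most $Cpn\delta_*^{3/2}\delta^{-1/2}$ to $n\,\mathbb E|\mathbb M_n(f_\theta)|$. These contributions sum to at most $Cpn\delta_*$.

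The remainder is bounded in absolute value by $b_t=b_t^{v(\bar\delta),\bar\delta}$. It therefore contributes at most

$$\mathbb E\Big|\sum_{t<n}\big(b_t(S_t,S_{t+1})-Pb_t(S_t)\big)\Big|+2\,\mathbb E\sum_{t<n}Pb_t(S_t).$$

By (8)–(11) with $\lambda=1/2$, this is also at most $Cpn\delta_*$. □

**Proof of Lemma 8.** By the minimax theorem, the least possible sum of the pairwise distances is

$$\max_{(\phi_{AB})}\ \min_G\ \sum_{A,B}\big(\phi_{AB}(G(A))-\phi_{AB}(G(B))\big).$$

Here each $\phi_{AB}$ maps $k$-subsets of $\{1,\ldots,N\}$ to $[0,1]$, and $G$ is deterministic. Color each $k$-subset by the values of all the $\phi_{AB}$, rounded finely. For large $N$, Ramsey's theorem gives a monochromatic set of size $|\Omega|$. Mapping $\Omega$ onto this set makes the sum at most $\varepsilon$. □

**Proof of Theorem 3, lower bound.** It suffices to take $p=1$ and $n$ large, since an i.i.d. coin handles bounded $n$.

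*An ideal model.* Let $\varphi$ be the identity outside $[0,3]$ and the linear interpolation of $(0,0),(1,2),(3,3)$ on that interval. Put $K=\lceil2n^{1/3}\rceil+3$, $J=2K+1$, and $\varphi_i(y)=i+\varphi(y-i)$ for $|i|\le K$. The *moves* are the $2J$ maps $\varphi_i^{\pm1}$. For moves $\sigma_1,\ldots,\sigma_n$, define $y_n=0$ and $y_{t-1}=\sigma_t(y_t)$, and put

$$B_t=\mathbf 1\{\sigma_t=\varphi_i\text{ for some }i\text{ with }i+2\le y_{t-1}\},\qquad H(y)=\frac{\#\{i:|i|\le K,\ i+2\le y\}}{2J}.$$

Suppose first that the moves are independent and uniform. For $|y|\le K-3$, direct summation gives

$$\sum_i(\varphi_i(y)-y)=\frac32,\qquad\sum_i(\varphi_i^{-1}(y)-y)=-\frac32.$$

At most six moves displace $y$, each by at most one. So $y_n,y_{n-1},\ldots$ is a martingale, with step variance at most $3/J$, until it leaves $[-K+3,K-3]$. By Kolmogorov's inequality it leaves with probability at most $3n/(J(K-3)^2)\le1/2$.

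We have $i+2\le\varphi_i(y)$ exactly when $i+1\le y$, and $\sigma_t$ is independent of $y_t$. Hence

$$\mathbb E[B_t\mid y_t]\ge H(y_t)+\frac{\mathbf 1\{|y_t|\le K-3\}}{2J}.$$

Shifting the index in the sum of the $H(y_t)$ costs at most $1/2$, so

$$\mathbb E\sum_{t=1}^n\big(B_t-H(y_{t-1})\big)\ge\frac n{4J}-\frac12.\tag{12}$$

*A reversible realization.* Let $\Omega_0$ consist of the points $i+2$, $|i|\le K$, and all images of $0$ under at most $n$ moves. Let $\Omega$ be the union of $\Omega_0$ and its images under one move. Take $G$ from Lemma 8, with $k=|\Omega_0|$.

A state is a pair $(g,a)$, where $g:\Omega_0\to\{1,\ldots,N\}$ is strictly increasing and $a\in\mathbb Z_3^J$. Encode $\varphi_i^{\pm1}$ by the signed coordinate vector $e(\varphi_i^{\pm1})=\pm e_i$. Draw $a$ and a move $\sigma$ uniformly and independently of $G$. Form the pair

$$\big(G|_{\Omega_0},\,a\big),\qquad\big((G\circ\sigma)|_{\Omega_0},\,a+e(\sigma)\big),$$

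and exchange its members with probability $1/2$. This symmetric law of $(S_0,S_1)$ defines a stationary reversible chain.

Each transition $(g,a)\to(g',a')$ determines a move $\sigma$ through $a'-a=e(\sigma)$. Whether or not the pair was exchanged,

$$g'(y)=g(\sigma(y))\qquad\text{whenever }y,\sigma(y)\in\Omega_0.\tag{13}$$

The move is uniform, and given the move, the law of the initial state is within $\varepsilon$ of a fixed law. So the law of the move given the state is within $2\varepsilon$ of uniform, in expected total variation. Consequently $(\sigma_1,\ldots,\sigma_n)$ is within $2n\varepsilon$ of an independent uniform sequence.

Let the observable be $g(i+2)$ when the move is $\varphi_i$, and $N+1$ otherwise. Write $S_t=(g_t,a_t)$, and take $f=\mathbf 1\{\cdot\le\theta\}$ with $\theta=g_n(0)$. By (13), $\theta=g_t(y_t)$ for every $t$, so $f(Z_t)=B_t$. The centering term at time $t$ differs from $H(y_{t-1})$ by at most $2\varepsilon$ in mean absolute value. By (12),

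$$n\,\mathbb E\sup_f|\mathbb M_n(f)|\ge\frac n{4J}-\frac12-O(n^2\varepsilon).$$

Letting $\varepsilon\to0$ proves the claim. □

**Proof of Theorem 4.** For the upper bound, choose a stationary reversible reference law at relative entropy at most $2\kappa$. Reduce to finitely many integer thresholds as before, and let $g_u(s)$ interpolate $\mathbf 1\{z(s)\le u\}$ linearly between them. Apply Lemma 5 with $H(a,b)=(a+b)/2$ and $\lambda=\sqrt{\kappa/n}$. Since $v_u\le1$, inequality (2) gives

$$\tfrac n2\,\mathbb E_{\mathbb Q}\mathbb D_n\le\lambda n+\lambda^{-1}\big(2\kappa+\log(Cn^2)\big)\le C'\sqrt{n\kappa}.$$

Now use (1).

For the lower bound, put $\rho=\kappa/(256n)$. A state is a pair $(\omega,e)$, where $\omega$ is a binary word of length at most $4n$ and $e$ is a bit. At every step, $e$ is replaced by a fresh fair bit.

In the reference chain, $\omega$ stays in place with probability $1-\rho$. Otherwise it takes a step of the random walk on the binary tree with conductance $2^{-j}$ on each edge between levels $j-1$ and $j$. This chain is reversible, and words of length at most $2n$ have stationary mass at least $1/2$. When the walk moves, it goes to each child with probability at least $1/4$.

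Our process starts from the stationary law conditioned on length at most $2n$. With probability $\rho$ at each step it appends a bit to $\omega$. This bit is $1$ exactly when the sum of $e_t-1/2$, over the times $t\ge1$ of the current stay at $\omega$, is positive. By the chain rule,

$$\mathfrak I_n\le\log2+n\rho\log4\le\kappa.$$

Let $[\omega]=\sum_i\omega^{(i)}2^{-i}$, where $\omega^{(i)}$ is the $i$th bit. Set $Z_t=[\omega_t1]$ if $e_t=1$, and $Z_t=2$ otherwise. At time $n$, append one last bit by the same rule, and let $\theta$ be the value of the resulting word.

Put $g(\omega)=\mathbf 1\{[\omega1]\le\theta\}$. For a visited word, $g(\omega)$ is the bit appended to it. For $f=\mathbf 1\{\cdot\le\theta\}$ we have $f(Z_t)=e_tg(\omega_t)$. The centering term differs from $g(\omega_t)/2$ by at most $(\rho+\mathbf 1\{\omega_t\ne\omega_{t-1}\})/2$. Therefore

$$n\,\mathbb E\sup_f|\mathbb M_n(f)|\ge\mathbb E\sum_{\text{stays}}\Big(\sum_{t\in\text{stay}}(e_t-\tfrac12)\Big)_+-n\rho .$$

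The jump times are independent of the bits $e_t$. By Khintchine's inequality, a stay of length $\ell$ contributes at least $\frac14\sqrt{\ell/2}$. The length $\ell_t$ of the stay containing $t$ has mean at most $2/\rho$, so

$$\mathbb E\sum_{\text{stays}}\sqrt\ell=\sum_{t=1}^n\mathbb E\,\ell_t^{-1/2}\ge n\sqrt{\rho/2}.$$

The expected supremum is thus at least $\sqrt\rho/8-\rho\ge\sqrt\rho/16$. □

**Proof of Lemma 9.** Let $d=1$. For $x\in(\mathbb R^p)^k$, the sets $\{u:(u,x)\in D\}$, $D\in\Delta$, have at most $r$ boundary points in total, where $r$ does not depend on $x$. Let $\beta_j(x)$ be the $j$th of them, or $0$ if there are fewer than $j$. These functions are definable.

We call the values of the $\beta_j$ on tuples of labels *breakpoints*. The pattern is constant on each open interval between consecutive breakpoints and on the two unbounded intervals. Hence the maps $\beta_i(x)$, $\beta_i(x)\pm1$ and $(\beta_i(x)+\beta_j(y))/2$ suffice.

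For $d>1$, write $w=(u,w')$ and regard $u$ as part of every label. By induction, $w'$ can be replaced by a test point $g'(u,y)$. Then replace $u$ by applying the case $d=1$ to the relations $(u,g'(u,y),x)\in D$. □

**Proof of Lemma 10.** Each copy of $\Gamma$ has at most $r(2N)^k$ breakpoints. The supremum is therefore attained at one of $J\le1+4qr(2N)^k$ positions: at a breakpoint of one copy, immediately to its right, or below all breakpoints.

Let $\Delta^*$ contain the following definable relations, for all $D\in\Delta$ and $j\le r$:

- $(\beta_j(y),x)\in D$;
- $(\beta_j(y)+\varepsilon,x)\in D$ for all sufficiently small $\varepsilon>0$;
- $(u,x)\in D$ for all sufficiently negative $u$.

The value of the sum at each position is a function of the $\Delta^*$-pattern.

Fix a position defined by $\Gamma_i$ or $\Gamma_i'$, taking $i=1$ for the position below all breakpoints. Root the tree at $v_{i-1}$. Reveal $\Gamma_i$, $\Gamma_i'$ and, if $i>1$, also $\Gamma_{i-1}$. The position is now fixed.

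Reveal the other copies outwards, in pairs $(\Gamma_j,\Gamma_j')$ for $j>i$ and $(\Gamma_{j-1},\Gamma_j')$ for $1<j<i$. Both members of a pair hang from $v_{j-1}$. By the invariance of $\psi$, their values have the same conditional law. So the sum is a martingale with at most $q$ increments in $[-1,1]$, plus unpaired terms of total absolute value at most $2$.

Apply Azuma's inequality and move the root back to $o$. The sum at this position exceeds $2+x$ in absolute value with probability at most $2e^{-x^2/(2q)}+N^{-K}$.

Take $x=\sqrt{2q\log(2qJ)}$, and take $K\ge2$ so large that $qJ\le N^K$. The supremum then exceeds $2+x$ with probability at most $2/q$, and it never exceeds $q$. Its mean is at most $x+4$, which gives the claim after increasing $K$. □

**Proof of Theorem 11.** We first treat $d=1$. Constants may depend on $\Delta$, and $n$ is large. We take $\Delta^*$ to contain the finitely many dictionaries without parameters used below, and $K\ge6$ large enough for both applications of Lemma 10.

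Let $L$ be the path $[0,n+M-1]$, and let $u^*(L)$ be the first test point maximizing $A_n\Psi$ on $L$. Let $\nu_s^t$ be the law of $u^*(L)$ when $L$ is rooted at $t$ and $S_t=s$. The extension is given by

$$\nu_s=\frac1n\sum_{t<n}\nu^t_s .$$

*Step 1: the inequality.* Attach a new path $\Gamma'_t$ with $M$ edges at each vertex $t<n$. Apply Lemma 10, with $N=n$ and $\psi=\Psi$, to the windows in each residue class modulo $M$. Evaluating at $u^*=u^*(L)$ gives

$$\mathbb E_0A_n\Psi(u^*)\le\frac1n\sum_{t<n}\mathbb E_0\Psi(u^*;\Gamma_t')+C\sqrt{\frac{M\log n}n}.$$

Each $\Psi(u^*;\Gamma'_t)$ is a function of the $\Delta^\exists$-pattern, so we may move the root to $t$ at cost $n^{-K}$. Then $u^*$ and the states on $\Gamma_t'$ are independent given $S_t$, and the average becomes $\mathbb E_0\Psi(W;[0,M])$. For $a<1/4$ and large $n$, the total error is at most $n^{-a}$.

*Step 2: neighboring states have close laws $\nu_s$.* A *bouquet* at a vertex $v$ consists of copies $L_t,L_t'$ of $L$, for $t<n$, where $L_t$ and $L'_t$ are glued to $v$ at their vertex $t$. Put

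$$b(u)=\frac1{n^2}\sum_{t,t'<n}\chi\big(u;u^*(L_t),u^*(L'_{t'})\big).$$

Suppose the root is $v$ or lies outside the bouquet. Given $S_v$ and all states outside the bouquet, the mean of $b(u)$ is $\chi_{\nu_{S_v}}(u)$, which we abbreviate to $\chi_v(u)$.

Let $\Gamma$ be an edge with a bouquet at each end, and let $\psi$ be the average of the two functions $b$. It is a function of the pattern of a fixed dictionary. That dictionary consists of $\Delta^\exists$, the comparisons between test points, and their comparisons with $u$.

Build copies of $\Gamma$ on the edges $\{t,t+1\}$ of $L$ and on new edges $\{t,t^\circ\}$, for $t<n$. Apply Lemma 10 with $N=n^3$ and $q=n$, evaluate at $u^*=u^*(L)$, and integrate out the bouquets. This gives

$$\mathbb E_0\sum_{t<n}\big(\chi_{t^\circ}(u^*)-\chi_{t+1}(u^*)\big)\le C\sqrt{n\log n}.\tag{14}$$

Replacing $\chi_{t+1}$ by $\chi_t$ changes the sum by at most one.

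Each expectation in (14) is the expectation of some $b(u^*)$, which is a function of the $\Delta^*$-pattern. We may therefore move its root at cost $n^{-K}$. Let $S\sim\mu$ and $S'\sim P(S,\cdot)$. The three relevant choices of root give

$$\frac1n\sum_{t<n}\mathbb E_t\chi_t(u^*)=\frac13,$$

$$\frac1n\sum_{t<n}\mathbb E_t\chi_{t^\circ}(u^*)=\mathbb E\!\int\!\chi_{\nu_{S'}}d\nu_S,\qquad\frac1n\sum_{t<n}\mathbb E_{t^\circ}\chi_{t^\circ}(u^*)=\mathbb E\!\int\!\chi_{\nu_S}d\nu_{S'}.$$

By (14), each of the last two quantities is at most $1/3+C\sqrt{\log n/n}$. Lemma 6 and Jensen's inequality now yield

$$\mathbb E\|\nu_S-\nu_{S'}\|\le C(\log n/n)^{1/6}\le n^{-1/7}.\tag{15}$$

*Step 3: the extension is approximately reversible.* Let $T$ have at most $N=n^a$ vertices, let $o,o'$ be adjacent, and let $B$ be a set of $\Delta$-patterns on $T$. Given the labels, the parameters whose pattern lies in $B$ form a set $I$ that is a union of at most $CN^k$ intervals. In the extension rooted at $o$, the probability of $B$ is $\mathbb E_o\nu_{S_o}(I)$. By (15),

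$$|\mathbb E_o\nu_{S_o}(I)-\mathbb E_o\nu_{S_{o'}}(I)|\le CN^kn^{-1/7}.$$

Glue a copy of $L$ to $o'$ at its vertex $t$. Then $\mathbb E_o\nu_{S_{o'}}(I)$ is the average over $t<n$ of $\mathbb P_o(u^*(L)\in I)$. This event depends only on the $\Delta^\exists$-pattern of the enlarged tree. Moving the root to $o'$ costs $n^{-K}$, and turns the average into the probability of $B$ in the extension rooted at $o'$.

Summing along a path in $T$, the laws under any two roots differ by at most $CN^{k+1}n^{-1/7}$. For $a=1/(8(k+2))$ and large $n$, this is at most $1/N$. This completes the case $d=1$.

*Step 4: induction on $d$.* Write $w=(u,w')$, and regard $\Delta$ as a dictionary with parameter $w'$ for labels $(u,x)$. The induction hypothesis supplies a dictionary $\Delta_1$ and constants $K_1,a_1$. By Lemma 9, we may enlarge $\Delta_1$ so that its pattern determines all the $\Delta$-patterns obtained as $w'$ varies.

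Putting the same $u$ in every argument turns $\Delta_1$ into a dictionary with one parameter for labels $x$. The case $d=1$ supplies $\Delta^*$, $K$ and $a_2$ for this dictionary.

Let $m=\lfloor n^{a_2/(2K_1)}\rfloor$, and choose $0<a<a_1a_2/(2K_1)$. For large $n$ we have $M\le m^{a_1}$ and $m+M\le n^{a_2}$. Define

$$\Psi_1(u)=\sup_{w'}A_m\Psi(u,w').$$

This is a symmetric function of the $\Delta_1$-pattern on a path with $m+M-1$ edges. Averaging over windows gives $A_n\Psi(u,w')\le A_n\Psi_1(u)+m/n$.

By the case $d=1$, there is a $(\Delta_1,n^{a_2})$-reversible extension, with parameter $U$, such that

$$\mathbb E_0\sup_wA_n\Psi(w)\le\mathbb E_0\sup_{w'}A_m\Psi(U,w')+n^{-a_2}+\frac mn .$$

This extension is $(\Delta_1,m^{K_1})$-reversible, so the induction hypothesis applies to it at horizon $m$. It gives a further extension, with parameter $W'$, that is $(\Delta,m^{a_1})$-reversible and satisfies

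$$\mathbb E_0\sup_{w'}A_m\Psi(U,w')\le\mathbb E_0\Psi\big((U,W');[0,M]\big)+m^{-a_1}.$$

The pair $W=(U,W')$ defines an extension of the original chain. For large $n$ we have $m^{a_1}\ge n^a$, and the three errors sum to at most $n^{-a}$. □

**Proof of Lemma 12.** On paths with $m$ steps, let $\Phi$ be one quarter of the sum of $\mathbb D_m$ and its time reversal. Then $\Phi$ is symmetric and takes values in $[0,1]$. For $0<\lambda\le1$, the operator

$$Rg(s)=\mathbb E\big[e^{\lambda\Phi}g(S_m)\mid S_0=s\big]$$

is self-adjoint on $L^2(\pi)$ and preserves positivity. Its norm is therefore the supremum of $\langle g,Rg\rangle$ over $g>0$ with $\|g\|_2=1$.

Fix such a $g$, and put $\mathcal E=1-\langle g,Pg\rangle$. Since $m$ is odd, $1-x^m\ge(1-x)/2$ on $[-1,1]$. The spectral theorem gives $\langle g,P^mg\rangle\le1-\mathcal E/2$. Using $e^{\lambda\Phi}\le1+2\lambda\Phi$, the inequality $2ab\le a^2+b^2$, and the symmetry of $\Phi$, we obtain

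$$\langle g,Rg\rangle\le1-\mathcal E/2+2\lambda\,\mathbb E[g(S_0)^2\Phi].$$

Let $\tilde P$ be the Metropolis kernel that proposes $s'\sim P(s,\cdot)$ and accepts with probability $\min\{1,g(s')^2/g(s)^2\}$. It is reversible for $g^2\pi$. By the Cauchy–Schwarz inequality, its stationary rejection probability is

$$\rho=\tfrac12\mathbb E|g(S_0)^2-g(S_1)^2|\le\sqrt{2\mathcal E}.$$

Started from $g^2\pi$, the chains with kernels $P$ and $\tilde P$ can be coupled to agree for $m$ steps, except with probability at most $m\rho$. Under the second chain, replacing $P$ by $\tilde P$ in the definition of $\Phi$ changes its mean by at most $\rho$. Hence $\mathbb E[g(S_0)^2\Phi]\le\delta_m/2+(m+1)\rho$. Maximizing over $\mathcal E$ gives

$$\|R\|\le1+\lambda\delta_m+4\lambda^2(m+1)^2 .$$

Let $q=\lfloor n/m\rfloor\ge n/(2m)$, and let $\Phi_j$ be the value of $\Phi$ on the block $[(j-1)m,jm]$. Then $\mathbb E_{\mathbb P}\exp(\lambda\sum_{j\le q}\Phi_j)=\langle1,R^q1\rangle\le\|R\|^q$. By (2),

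$$\frac1q\,\mathbb E_{\mathbb Q}\sum_{j=1}^q\Phi_j\le\delta_m+4\lambda(m+1)^2+\frac{\kappa}{\lambda q}.$$

Finally, $\mathbb D_n\le\frac4q\sum_j\Phi_j+\frac{2m}n$. Taking $\lambda=m^{-3}$ completes the proof. □
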